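# Monotone equilibrium problems: how a bounded succession of aspiration points can fail to converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the proximal method for monotone equilibrium problems in $\mathbf R^n$, regularized by the square of a quasi distance $q(x,y)=p(y-x)$. Let $n\ge4$, and let $p$ be an arbitrary norm, a smooth and strictly convex asymmetric gauge, or an asymmetrically weighted $\ell_1$ gauge. We show that the iterates converge for every monotone problem on a compact convex set if and only if $p$ is a Euclidean norm. For norms no differentiability or curvature is assumed. Hence weak convergence of the bounded orbits of this method characterizes Hilbert spaces among all real Banach spaces of dimension at least four. On the positive side, when $p$ is a Euclidean norm plus a linear form, the iterates converge on any closed convex set, provided that the equilibrium is unique.

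## 1 Introduction

Convex programs, zero-sum games and monotone variational inequalities are instances of the equilibrium problem $EP(f,C)$:

$$\text{Find } x^*\in C\quad\text{such that}\quad f(x^*,y)\ge0\quad\forall\,y\in C. \tag{1}$$

Here $C\subset\mathbf R^n$ is nonempty, closed and convex, and $f:C\times C\to\mathbf R$ satisfies, for all $x,y\in C$:

**P1.** $f(x,x)=0$;

**P2.** $f(x,\cdot)$ is convex and lower semicontinuous;

**P3.** $f(\cdot,y)$ is upper semicontinuous on segments;

**P4.** $f(x,y)+f(y,x)\le0$.

Under these assumptions the solution set $S(f,C)$ of (1) coincides with that of the dual problem (Blum and Oettli, 1994):

$$\text{Find } x^*\in C\quad\text{such that}\quad f(y,x^*)\le0\quad\forall\,y\in C. \tag{2}$$

The proximal point method of Martinet (1970) and Rockafellar (1976) was carried over to (1) by Moudafi (1999) and Konnov (2006), among others. Garcia Moreno, Oliveira and Soubeyran (2013) proposed to replace the Euclidean distance by a quasi distance $q$, interpreted as a cost to change. In the terminology of their appendix, $x^k\in C$ is a worthwhile aspiration point from $x^{k-1}$ if

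$$f(x^k,y)+\frac{\lambda_k}{2}\left(q^2(x^{k-1},y)-q^2(x^{k-1},x^k)\right)\ge0\qquad\forall\,y\in C. \tag{3}$$

They ask how a succession of aspiration points converges to an equilibrium.

Their convergence theorems concern *strong* aspiration points, for which the right side of (3) is raised to $\frac{\lambda_k}2q^2(x^k,y)$, and they assume that such points exist. The two notions agree for the Euclidean distance. Otherwise strong points may not exist. For instance, take $C=[-2,2]$, $f(x,y)=x-y$, $q(x,y)=\max\{y-x,2(x-y)\}$, $\lambda_1=1$ and $x^0=0$. Then (3) gives $x^1=1$, and the strong inequality fails at $y=0$. In contrast, (3) is always solvable when $C$ is compact and $q(x,\cdot)$ is convex and continuous.

For translation invariant costs, (3) is an instance of the nonlinear proximal method of Luque (1984). For a norm it is the iteration of the metric resolvent, one of the resolvents surveyed by Takahashi (2008). The closest earlier work is that of Laude and Patrinos (2023). For smooth and strictly convex regularizers they establish convergence along subsequences, and they recover convergence of the whole sequence when the regularizer is a function of the Euclidean norm. Bounded divergent orbits of other classical methods were constructed by Bolte and Pauwels (2022).

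We prove that, from dimension four on, the Euclidean case is the only one in which the whole sequence always converges, even on compact sets. This holds among all norms, among all smooth and strictly convex gauges, and for the weighted $\ell_1$ costs of Garcia Moreno et al. (2013, Example 2.0.2).

The mechanism is a fast rotation that carries the iterates slowly along a segment, first in one direction and then in the other. For asymmetric costs it is produced by a largest plane section of the dual ball that misses the origin. For norms it is produced by folding a nonplanar closed orbit along chords of its convex hull. The idea of such folds comes from rigidity theory; see Sallee (1973) and Connelly (1982). To avoid regularity assumptions, we show that the averaging principle of Bogoliubov and Mitropolsky (1961) holds for an arbitrary norm in almost every plane of rotation.

Section 2 collects the tools. Section 3 states and proves the results, and Section 4 interprets them in terms of behavioral traps. The conclusions follow, and the averaging lemma is proved in the appendix.

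## 2 Preliminary Results

Throughout, $\|\cdot\|$ is the standard Euclidean norm and $\{\lambda_k\}$ is a fixed sequence with $0<\lambda'\le\lambda_k\le\lambda''<\infty$. A *succession* is a sequence $\{x^k\}_{k\ge0}\subset C$ satisfying (3) for all $k\ge1$.

**Definition 2.1.** *A gauge is a convex, positively homogeneous function $p:\mathbf R^n\to\mathbf R$ with $p(v)>0$ for $v\ne0$. Its quasi distance is $q(x,y)=p(y-x)$. The gauge is*

1. *smooth, if it is differentiable away from $0$;*
2. *strictly convex, if $\{p=1\}$ contains no segment;*
3. *Euclidean, if $p^2$ is a quadratic form;*
4. *a weighted $\ell_1$ gauge, if $p(v)=\sum_i\max\{c_i^+v_i,-c_i^-v_i\}$ with $c_i^\pm>0$.*

A norm is a gauge with $p(-v)=p(v)$. We write $p^*(\xi)=\max\{\langle\xi,v\rangle:p(v)\le1\}$, $K=\{p^*\le1\}$ and $J=\partial(\tfrac12p^2)$. Then

$$J^{-1}(\xi)=p^*(\xi)\,\partial p^*(\xi),\qquad \partial p^*(\xi)=\{v:p(v)=1,\ \langle\xi,v\rangle=p^*(\xi)\}\quad(\xi\ne0).$$

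In a linear change of coordinates, covectors $\xi$ are transformed so that the pairing is preserved.

If $p$ is strictly convex, (3) has at most one solution. To see this, test two solutions at their midpoint and add, using **P1**, **P2** and **P4**.

We use three known results.

**Proposition 2.1.** *(Brézis, 1973, Chapter II) A nonempty monotone subset of $\mathbf R^n\times\mathbf R^n$ whose domain lies in a compact convex set $D$ has a maximal monotone extension with domain in $D$. Such an extension is onto, and so is its sum with the subdifferential of a finite convex function.*

**Proposition 2.2.** *(Kakutani, 1939) A normed space of dimension at least three is Euclidean if each two-dimensional subspace is the range of a projection of norm one.*

**Proposition 2.3.** *(Makai, Martini and Ódor, 2000) Let a convex body in $\mathbf R^3$ contain $0$ in its interior. If each plane section through $0$ has the largest area among the sections parallel to it, then the body is symmetric about $0$.*

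**Definition 2.2.** *A chain consists of a point $x^0$ and a finite or infinite sequence of pairs $(x^k,\xi^k)$, $k\ge1$, such that*

$$\xi^k\in\lambda_kJ(x^k-x^{k-1}),\qquad\langle\xi^k-\xi^j,x^k-x^j\rangle\le0\quad\forall\,j,k\ge1. \tag{4}$$

Along a chain $p^*(\xi^k)$ does not increase. Indeed, if $x^{k+1}-x^k$ is a positive multiple of $v$ with $p(v)=1$, then

$$p^*(\xi^{k+1})=\langle\xi^{k+1},v\rangle\le\langle\xi^k,v\rangle\le p^*(\xi^k). \tag{5}$$

**Lemma 2.1.** *The points of a bounded infinite chain form a succession for some $f$ satisfying* **P1**–**P4** *on a closed ball.*

*Proof.* The $\xi^k$ are bounded. Apply Proposition 2.1 to the pairs $(-\xi^k,x^k)$ and invert. This gives a maximal monotone operator $A$ with full domain and bounded range such that $-\xi^k\in A(x^k)$. The bifunction $f(x,y)=\max_{a\in A(x)}\langle a,y-x\rangle$ satisfies **P1**–**P4**, and $f(x^k,y)\ge-\langle\xi^k,y-x^k\rangle$. Since $\xi^k$ is a subgradient of $\frac{\lambda_k}2q^2(x^{k-1},\cdot)$ at $x^k$, (3) follows. ■

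## 3 The method and its convergence

Our main result is the following.

**Theorem 3.1.** *Let $n\ge4$. Suppose that $p$ is a norm, or a smooth and strictly convex gauge, or a weighted $\ell_1$ gauge on $\mathbf R^n$. Then the following are equivalent:*

1. *for every compact convex $C$ and every $f$ satisfying* **P1**–**P4***, every succession converges;*
2. *$p$ is Euclidean.*

The proof occupies Sections 3.1–3.3.

### 3.1 The method on bounded sets

We start with what is true for every smooth gauge. The argument for subsequences is essentially that of Laude and Patrinos (2023).

**Proposition 3.1.** *Suppose that $p$ is smooth, $C$ is compact and* **P1**–**P4** *hold. Then every succession satisfies $x^k-x^{k-1}\to0$, and its limit points belong to $S(f,C)$. It converges if $S(f,C)$ is a singleton or if $p$ is Euclidean.*

*Proof.* Put $\xi^k=\lambda_kJ(x^k-x^{k-1})$. Replace $y$ by $x^k+t(y-x^k)$ in (3) and let $t\downarrow0$. By **P1**, **P2** and **P4**,

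$$f(y,x^k)\le-f(x^k,y)\le\langle\xi^k,y-x^k\rangle\qquad\forall\,y\in C. \tag{6}$$

Adding two such inequalities gives (4). Hence $r_k=p^*(\xi^k)$ decreases to some $r\ge0$.

Suppose that $r>0$. Passing to limits in (5) and using smoothness, we get $\xi^{k+1}-\xi^k\to0$. So for each fixed $m$ and all large $k$,
$$\langle\xi^k,x^{k+m}-x^k\rangle\ge mr^2/(2\lambda'').$$
This is impossible in a bounded set. Thus $\xi^k\to0$, and by (6) every limit point $\bar x$ solves (2).

If $p$ is Euclidean, (6) with $y=\bar x$ gives $\langle\xi^k,\bar x-x^k\rangle\ge0$. Then $p(x^k-\bar x)$ does not increase, so it tends to $0$. ■

For the converse we work in $\mathbf R^4$, with the differential inclusion

$$\dot x\in J^{-1}(\Xi(x)). \tag{7}$$

**Definition 3.1.** *A unit vector $e$ is a drift direction if for every $\delta>0$ there are a bounded continuous field $\Xi:\mathbf R^4\to\mathbf R^4$, an open set $Z\ni0$ lying within distance $\delta$ of the segment $[0,e]$, a vector $b$ with $\|b\|\le\delta$, and a time $T$ such that:*

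**D1.** *$-\Xi$ is monotone on $Z$;*

**D2.** *$\langle\Xi(x),b+te-x\rangle>0$ for all $x\in Z$ and $|t|\le2$;*

**D3.** *every solution of (7) on $[0,T]$ starting at $0$ enters the open ball of radius $\delta$ about $e$ without having left $Z$.*

**Remark 3.1.** It is enough to find such data for every large $L$, with $e$ replaced by $Le$ and $\delta$ replaced by a bound independent of $L$. The starting point may then be any $a\in Z$ bounded independently of $L$, and $\Xi$ need not be bounded. One passes to the field $\Xi(a+Lx)$ and truncates it outside a large ball.

**Lemma 3.1.** *If $e$ and $-e$ are drift directions, there is a bounded chain that does not converge.*

*Proof.* Let $D$ be the closed ball of radius $4$, and let $\Lambda$ be a translate of $[-e,e]$ by a vector of norm less than $1$. We say that a finite chain *points to* $\Lambda$ if all its pairs satisfy

$$\langle\xi^k,y-x^k\rangle>0\qquad\forall\,y\in\Lambda. \tag{8}$$

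To start, take a small nonzero $\xi^1\perp e$ and $v\in J^{-1}(\xi^1/\lambda_1)$. With $x^0=-2v$ and $x^1=-v$ we get a chain that points to $[-e,e]$.

Consider a chain in $D$ that points to $\Lambda$. We show that one of two things happens. Either it extends to a divergent chain in $D$, or it extends to a finite chain in $D$ that has two new points at distance more than $1/2$ and points to an arbitrarily small translate of $\Lambda$. Repeating this proves the lemma.

*Step 1: reaching $\Lambda$.* Let $N_\Lambda$ denote the normal cone. By (8), for small $\rho>0$ the pairs $(x^k,-\xi^k)$, together with all $(y,a)$ such that $y\in\Lambda$, $a\in N_\Lambda(y)$ and $\|a\|\le\rho$, form a monotone set. Extend it to a maximal monotone $A$ with domain in $D$. By Proposition 2.1 we can continue the chain indefinitely with $-\xi^k\in A(x^k)$. All its pairs satisfy

$$\langle\xi^k,y-x^k\rangle\ge\langle a,x^k-y\rangle$$

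for the above $(y,a)$.

Suppose that $x^k\notin\Lambda$. Taking for $y$ the projection of $x^k$ on $\Lambda$ gives $\|\xi^k\|\ge\rho$. Moreover (8) holds for this $k$. Indeed, if $x^k$ is off the line containing $\Lambda$, use $a\perp e$. If it is on that line, all the vectors $y-x^k$ are positive multiples of one another.

If the chain never meets $\Lambda$, its steps are bounded away from zero and it diverges. Otherwise stop at the first $x^N\in\Lambda$. Then

$$\text{(8) holds for } k<N,\qquad x^N\in\Lambda,\qquad 0\ne\xi^N\in-N_\Lambda(x^N). \tag{9}$$

Replacing $e$ by $-e$ if necessary, we have $x^N+[0,e]\subset\Lambda$.

*Step 2: turning.* Take data as in Definition 3.1 along a sequence $\delta\to0$ for which $\Xi(0)/p^*(\Xi(0))$ converges to some $\nu$. By **D2** at $x=0$ we have $\nu\perp e$.

Let $\xi\in-N_\Lambda(x^N)$ with $p^*(\xi)=1$, and let $v\in\partial p^*(\xi)$. If $\xi$ is within a fixed small distance of $\xi^N/p^*(\xi^N)$, then $\langle\xi^N,v\rangle>0$. In that case add the pair $(x^N+tv,\lambda_{N+1}t\xi)$ and replace $\Lambda$ by $\Lambda+tv$. For small $t>0$, both (4) and (9) hold for the longer chain, and the cone in (9) is unchanged.

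This cone is $e^\perp$ or a half-space bounded by $e^\perp$. Its intersection with $\{p^*=1\}$ is therefore connected and contains $\nu$. After finitely many such steps, of arbitrarily small total length, we may assume that $\xi^N$ is a positive multiple of $\nu$.

*Step 3: drifting.* Choose data from the above sequence with $\delta$ small, and take $v\in\partial p^*(\Xi(0))$, so that $\langle\nu,v\rangle\ge1/2$. Let $\omega>0$ be small.

First move from $x^N$ in the direction $v$, with the constant covector $\omega\,\Xi(0)$. Stop at a point $x^N+\sigma v$ with $4\|\nu\|\delta\le\sigma\le5\|\nu\|\delta$. Then add the pairs $(x^N+\sigma v+z^j,\ \omega\,\Xi(z^j))$, where

$$z^0=0,\qquad z^j\in z^{j-1}+\frac{\omega}{\lambda}J^{-1}(\Xi(z^j)),$$

and $\lambda$ is the parameter of the current step. These points exist by Kakutani's fixed point theorem.

They form an Euler scheme for (7), whose right side is bounded, upper semicontinuous and convex valued. As $\omega\to0$ the Euler polygons are relatively compact, and their limits solve (7) (Aubin and Cellina, 1984). By **D3**, for small $\omega$ the $z^j$ stay in $Z$ until one of them is within $\delta$ of $e$. We stop there.

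The new pairs satisfy (4) among themselves. For the pairs indexed by $j\ge0$ this is **D1**. Against the straight part, **D1** and (5) give, for $s\ge0$,

$$\langle\Xi(z^j)-\Xi(0),z^j+sv\rangle\le s\big(p^*(\Xi(z^j))-p^*(\Xi(0))\big)\le0 .$$

Next, there is $c>0$, independent of $\omega$, such that every new point $x$ satisfies

$$\langle\xi^k,x-x^k\rangle\ge c\|x-x^k\|\qquad(1\le k\le N).$$

For $k<N$ this follows from (9), since $x$ is within $O(\delta)$ of $\Lambda$. For $k=N$ it follows from $\langle\nu,v\rangle\ge1/2$ and $\langle\nu,\sigma v+z^j\rangle\ge\|\nu\|\delta$. The new covectors are $O(\omega)$, so (4) holds for the whole chain when $\omega$ is small.

Finally, the chain points to $\Lambda+\sigma v+b$. For $k<N$ this holds because $\delta$ is small. For $k=N$ it holds because $\langle\nu,\sigma v+b\rangle>0$. For the new pairs it follows from **D2** and $\langle\Xi(0),v\rangle>0$. In this step the chain has moved by $e+O(\delta)$ and has remained in $D$. ■

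From now on we split points as $x=(z,y)\in\mathbf R^2\times\mathbf R^2$ and covectors as $\xi=(\alpha,\beta)$. For other vectors, subscripts $1$ and $2$ denote the two blocks. The rotation of $z$ by $\pi/2$ is written $z^\perp$.

### 3.2 Asymmetric costs

**Proposition 3.2.** *A smooth and strictly convex gauge on $\mathbf R^4$ that is not a norm has two opposite drift directions.*

*Proof.* The body $K$ is smooth and strictly convex, and one of its three-dimensional central sections is not symmetric about $0$. By Proposition 2.3 we can choose coordinates in which

$$a(\eta)=\operatorname{area}\{\alpha:(\alpha,\eta)\in K\}$$

is not maximal at $\eta=0$. By the Brunn–Minkowski inequality and the strict convexity of $K$, the function $\sqrt a$ is strictly concave where it is positive. So $a$ has a unique maximizer $\eta_0\ne0$.

For $\eta$ near $\eta_0$ take $\Xi(z,y)=(z^\perp,\eta)$, which satisfies **D1** with equality. Start (7) at a point with $y=0$ and $p^*(\Xi)=1$. Then $p^*(\Xi)$ is constant, and $\alpha=z^\perp$ runs around the boundary of the section with speed $\|\nabla_\alpha p^*\|$. The time of one turn is bounded uniformly in $\eta$. In each turn $y$ increases by

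$$\oint\frac{\nabla_\beta p^*}{\|\nabla_\alpha p^*\|}\,ds=-\nabla a(\eta).$$

Let $e=(0,e_2)$ be either of the two unit vectors with $e_2\perp\eta_0$. For small $\varepsilon>0$, let $\eta$ maximize $a$ on the line $\langle\eta,e_2\rangle=\varepsilon$. Then $\eta\to\eta_0$ as $\varepsilon\to0$. The vector $-\nabla a(\eta)$ is a positive multiple of $e_2$, because $\langle\nabla a(\eta),\eta_0-\eta\rangle>0$. So the solution follows the ray $\mathbf R_+e$ to infinity, at a distance bounded independently of $\varepsilon$.

Let $Z$ be a neighborhood of $[0,Le]$ of sufficiently large fixed radius, so that **D3** holds. Put $b=(0,s\eta_0)$. For $x\in Z$ and $|t|\le2L$,

$$\langle\Xi(x),b+te-x\rangle=s\langle\eta,\eta_0\rangle+O(1+\varepsilon L). \tag{10}$$

This is positive when $s$ is a large constant and $\varepsilon\le1/L$. Remark 3.1 applies. ■

### 3.3 Symmetric costs

For a norm the central sections of $K$ are the largest, so we perturb a central rotation instead. Put $u_\theta=(\cos\theta,\sin\theta)$, and suppose that $p^*$ is differentiable at $(u_\theta,0)$ for almost every $\theta$. Define

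$$h_0(\theta)=p^*(u_\theta,0),\qquad v^0(\theta)=\nabla p^*(u_\theta,0),\qquad\gamma(\theta)=-\frac12\int_\theta^{\theta+\pi}\frac{v^0}{h_0^2}.$$

Then $\gamma$ is a closed Lipschitz curve with $\gamma'=v^0/h_0^2$ and $\gamma(\theta+\pi)=-\gamma(\theta)$. Since $v_1^0=h_0u_\theta+h_0'u_\theta^\perp$, we have $\gamma_1^\perp=u_\theta/h_0$. Thus $\gamma_1$ runs around the boundary of a symmetric convex body $\Omega\subset\mathbf R^2$.

The curves $X=r\gamma+(0,w)$, with $r>0$ and $w\in\mathbf R^2$, are orbits of (7) for $\Xi=(z^\perp,0)$. The next lemma, proved in Appendix A, describes the orbits for

$$\Xi(x)=(z^\perp,0)+\mu W(x),\qquad\mu\downarrow0. \tag{11}$$

**Lemma 3.2.** *Let $p$ be any norm on $\mathbf R^4$. For almost every two-dimensional subspace $E$ of covectors there are coordinates with $E=\{\beta=0\}$ in which $\gamma$ is defined and the following holds. To each smooth field $W$ correspond locally Lipschitz maps*

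$$F(r,w)=\int_0^{2\pi}\langle DW(X)v^0,X'\rangle\,d\theta\in\mathbf R,\qquad G(r,w)\in\mathbf R^2 .$$

*They are linear in $W$ and depend on $w$ only through $W\circ X$ and $DW\circ X$. Moreover:*

1. *Let $(r(\tau),w(\tau))$ solve $\dot r=F$, $\dot w=G$ on $[0,\tau_1]$, starting from $(1,0)$. Then, for small $\mu$, every solution of (7), (11) starting at $\gamma(0)$ makes $\lfloor\tau_1/\mu\rfloor$ turns, each in bounded time. During the $j$th turn it is within $o(1)$ of the curve $r(j\mu)\gamma+(0,w(j\mu))$, uniformly in $j$ and in the solution.*
2. *If $W(-x)=-W(x)$, then $G(r,0)=0$.*
3. *If $W=(0,\eta)$ is constant, then $G=M\eta$ for a fixed matrix $M$. One has $\langle M\eta,\eta\rangle\ge0$, with equality only if $\langle\eta,\gamma_2\rangle$ is a linear function of $\gamma_1$.*

**Proposition 3.3.** *A norm on $\mathbf R^4$ that is not Euclidean has two opposite drift directions.*

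*Proof.* By symmetry it is enough to find one.

*Step 1: a nonplanar orbit.* Suppose that $\gamma$ lies in a two-dimensional subspace $Y$. Then $v^0\in Y$ almost everywhere, so $p^*(\xi+\chi)\ge p^*(\xi)$ for all $\xi\in E$ and $\chi\in Y^\perp$. Hence $E$ is the range of a projection of norm one. If this happened for almost every $E$, it would happen for every $E$ by compactness, contrary to Proposition 2.2.

We can therefore fix coordinates as in Lemma 3.2, and $\phi\in\mathbf R^2$, such that $\langle\phi,\gamma_2\rangle$ is not a linear function of $\gamma_1$. In particular $M\ne0$. Fix $\delta_0>1+\max\|\gamma\|$.

*Step 2: singular $M$.* Suppose that $M\chi=0$ with $\chi\ne0$. Since the quadratic form of $M$ is nonnegative, $\chi$ is orthogonal to the range of $M$. Choose $\eta$ such that $e=(0,M\eta)$ is a unit vector, and take $W=(0,\chi+\eta/L)$ in (11). Let $Z$ be the open $\delta_0$-neighborhood of $[0,Le]$.

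Condition **D1** holds with equality. The averaged solution is $r=1$, $(0,w)=\tau e/L$, so Lemma 3.2 gives **D3** for small $\mu$. For $b=(0,s\chi)$, $x\in Z$ and $|t|\le2L$,
$$\langle\Xi(x),b+te-x\rangle=\mu\big(s\|\chi\|^2+O(1+s/L)\big).$$
This is positive for a large constant $s$ and all large $L$. Thus $e$ is a drift direction.

In the remaining steps $M$ is invertible. Choose a unit vector $e=(0,e_2)$ with $e_2\perp\phi$, and put $\eta=M^{-1}e_2$.

*Step 3: the folding chords.* The convex hull of the curve $(\gamma_1,\langle\phi,\gamma_2\rangle)$ is a symmetric convex body in $\mathbf R^3$. Take a supporting plane at its lowest point on the third axis. This gives a linear form $\psi$ on $\mathbf R^4$ such that

$$\psi(e)=0,\qquad|\psi(\gamma)|\le1,\qquad0\in\operatorname{conv}\mathcal T,\quad\text{where }\mathcal T=\{\gamma_1(\theta):\psi(\gamma(\theta))=-1\}.$$

The set $\mathcal T\subset\partial\Omega$ contains no opposite points. By Carathéodory's theorem, $0$ is therefore interior to a triangle $\Delta=\{\ell_i\le1,\ i=1,2,3\}$ with vertices in $\mathcal T$. We regard the linear forms $\ell_i$ as forms on $\mathbf R^4$ that depend only on $z$.

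We claim that $\Delta\cap\partial\Omega\subset\mathcal T$. A point of this intersection that is not a vertex lies on a side contained in $\partial\Omega$. The function $p^*(z^\perp,0)$ is constant on that side, so $\partial p^*(z^\perp,0)$ is constant on its relative interior. The corresponding arc of $\gamma$ is then a segment, and $\psi=-1$ on it. This proves the claim.

Since $\mathcal T\cap(-\mathcal T)=\emptyset$, the set $\Delta\cap(-\Delta)$ misses $\partial\Omega$. So for some $c>0$,

$$\max_i|\ell_i(\gamma(\theta))|\ge1+4c\qquad\forall\,\theta. \tag{12}$$

Discard the indices $i$ for which $\ell_i\le1$ on $\Omega$; this preserves (12). Each remaining line $\ell_i=1$ crosses the interior of $\Omega$. It meets $\partial\Omega$ exactly at two vertices of $\Delta$, transversally to the one-sided tangents. As $\gamma$ is Lipschitz, there is $c_1$ with

$$0\le1+\psi(\gamma)\le c_1|\ell_i(\gamma)-1| . \tag{13}$$

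*Step 4: the folding field.* Let $0<\kappa<c$. Choose a smooth convex function $g$ with $g=0$ on $(-\infty,1]$ and $g'=1$ on $[1+\kappa,\infty)$. Then $0\le g(s)\le sg'(s)$ and $g(s)\ge s-1-\kappa$. Define

$$V(x)=\sum_i\Big[g(\ell_i(x))\,\psi-\big(1+\kappa+\psi(x)\big)g'(\ell_i(x))\,\ell_i\Big],\qquad W^0(x)=V(x)-V(-x).$$

The field $W^0$ is odd, is invariant under translation along $e$, and takes its values in $e^\perp$. On the slab $|\psi|\le1+\kappa$,

$$\langle DV(x)v,v\rangle=-\sum_i\big(1+\kappa+\psi(x)\big)g''(\ell_i(x))\,\ell_i(v)^2\le0,$$

$$-\langle V(x),x\rangle\ge\sum_i\Big[\big(1+\kappa+\psi(x)\big)-\psi(x)\Big]g(\ell_i(x))\ge\sum_ig(\ell_i(x)).$$

Thus $-W^0$ is monotone on the slab, and

$$-\langle W^0(x),x\rangle\ge c\quad\text{on}\quad\mathcal O=\{|\psi|<1+\kappa,\ \max_i|\ell_i|>1+2c\}. \tag{14}$$

By (12), $\mathcal O$ contains the curves $r\gamma+te$ for all $t$ and all $r\in[r_0,1]$, where $r_0=(1+3c)/(1+4c)$.

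We now estimate $F$ for $W^0$ on these curves. Wherever $g''(r\ell_i(\gamma))\ne0$, (13) gives $1+\kappa+r\psi(\gamma)=O(\kappa+1-r)$. A linear form rises once and falls once around a convex curve, so
$$\int_0^{2\pi} g''(r\ell_i(\gamma))\,|r\ell_i(\gamma')|\,d\theta\le2.$$
The term $V(-x)$ contributes the same amount by symmetry. Hence, with $c_2$ independent of $\kappa$,

$$-c_2(\kappa+1-r)\le F(r,te_2)\le0\qquad(r_0\le r\le1). \tag{15}$$

*Step 5: the drift.* Given $L$, take $W=W^0+\varepsilon(0,\eta)$ in (11) and $b=0$. Let $Z$ be the intersection of $\mathcal O$ with the open $\delta_0$-neighborhood of $[0,Le]$. Then **D1** holds. By (14), for $x\in Z$ and $|t|\le2L$,
$$\langle\Xi(x),te-x\rangle\ge\mu\big(c-O(\varepsilon L)\big).$$
Fix $\varepsilon>0$, independently of $\kappa$, so that this is positive. This gives **D2**.

By parts 2 and 3 of Lemma 3.2, $G(r,te_2)=\varepsilon e_2$. So the averaged solution has $w(\tau)=\varepsilon\tau e_2$. By (15) it has $0\le1-r(\tau)\le\kappa e^{c_2\tau}$ as long as $r\ge r_0$. Choose $\kappa$ so small that $r>r_0$ on $[0,L/\varepsilon]$. The averaged curves then fill a compact subset of $Z$, and the last one is centered at $Le$. Part 1 of Lemma 3.2 gives **D3** for small $\mu$. ■

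**Proposition 3.4.** *A weighted $\ell_1$ gauge on $\mathbf R^4$ has two opposite drift directions.*

*Proof.* Here $K=\xi_0+K^0$, where $K^0$ is a box centered at $0$. By Proposition 3.3 we may assume that $\xi_0\ne0$. The subspaces $E$ that miss $\xi_0$ and meet the relative interiors of all eight facets of $K^0$ form a nonempty open set. Choose one for which Lemma 3.2 holds for the norm with dual ball $K^0$. Then $v^0$, and hence $\gamma$, spans $\mathbf R^4$. So $M$ is invertible.

In the new coordinates $\xi_0=(\alpha_0,\eta_0)$ with $\eta_0\ne0$. Let $e=(0,e_2)$ be either unit vector with $e_2\perp\eta_0$, and take $\Xi=(z^\perp,\eta_0+\mu M^{-1}e_2)$. Solutions of (7) that start with $\Xi\in\partial K$ keep this property, and $K$ and $K^0$ have the same normals at corresponding points. Up to a translation and a change of time, these are solutions of (7), (11) for $K^0$, with $W=(0,M^{-1}e_2)$. For small $\mu$ they follow $[0,Le]$ at a bounded distance. Condition **D2** is checked as in (10), with $\varepsilon=O(\mu)$. ■

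*Proof of Theorem 3.1.* Proposition 3.1 shows that 2 implies 1. Conversely, suppose that $p$ is not Euclidean. Symmetry and the parallelogram law involve at most two vectors, so $p$ is not Euclidean on some four-dimensional subspace $Y$. For a weighted $\ell_1$ gauge, take a coordinate subspace.

Propositions 3.2–3.4 and Lemma 3.1 give a bounded divergent chain in $Y$. By the Hahn–Banach theorem each $\xi^k$ extends to an element of $\lambda_kJ(x^k-x^{k-1})$ on $\mathbf R^n$, and the inequalities in (4) are unaffected. Lemma 2.1 completes the proof. ■

**Corollary 3.1.** *Let $\mathcal X$ be a real Banach space of dimension at least four, with duality mapping $J$. Then $\mathcal X$ is a Hilbert space if and only if, for every maximal monotone $A:\mathcal X\rightrightarrows\mathcal X^*$ having a zero, every bounded sequence satisfying*
$$0\in A(x^k)+\lambda_kJ(x^k-x^{k-1})$$
*converges weakly.*

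*Proof.* The Hilbert case is due to Rockafellar (1976). Otherwise take a bounded divergent chain in a non-Euclidean four-dimensional subspace $Y$. By Proposition 2.1, the pairs $(x^k,-\xi^k)$ extend to a maximal monotone operator $A_0$ on $Y$ that has a zero. Put $A(x)=\{a\in\mathcal X^*:a|_Y\in A_0(x)\}$ for $x\in Y$, and $A(x)=\emptyset$ elsewhere. Then $A$ is maximal monotone and has a zero. By the Hahn–Banach theorem the $x^k$ satisfy the inclusion. ■

### 3.4 The method on unbounded sets

For the simplest asymmetric costs, uniqueness of the equilibrium restores convergence without compactness. The proof compares chords of the trajectory, in the spirit of Pazy (1971).

**Theorem 3.2.** *Let $n\ge1$ and $p(v)=\|v\|+\langle w,v\rangle$ with $\|w\|<1$. Suppose that* **P1**–**P4** *hold and $S(f,C)\ne\emptyset$. Then every succession satisfies $x^k-x^{k-1}\to0$. If $S(f,C)=\{x^*\}$, it converges to $x^*$.*

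*Proof.* As in Proposition 3.1, (4) and (6) hold and $r_k\downarrow r$. Suppose that $r>0$. Then $\xi^k=r_k(u^k+w)$, where $u^k$ is the Euclidean unit vector of the $k$th step, and $u^{k+1}-u^k\to0$. The step lengths are bounded away from zero and bounded above by some $l$.

Parametrize the polygon through the $x^k$ by arc length $t$, and put $r(t)=r_k$ on its $k$th side. Let $x(s)$ and $x(t)$ lie on the sides $j\le k$, with $s\le t$. We have $x(t)=x^k-au^k$ and $x(s)=x^j-a'u^j$ with $a,a'\ge0$. Together with (4), this gives

$$\langle u^k-u^j,x(t)-x(s)\rangle\le\langle u^k-u^j,x^k-x^j\rangle\le\frac{r_j-r_k}{r_k}\langle u^j+w,x^k-x^j\rangle .$$

So for $h\ge l$,
$$\frac{d}{ds}\|x(s+h)-x(s)\|^2\le\frac{8h}r\big(r(s)-r(s+h)\big).$$
The chord length tends to $h$ as $s\to\infty$. Integrating from $s$ to $\infty$ gives

$$h^2-\|x(s+h)-x(s)\|^2\le\frac{8h^2}{r}\big(r(s)-r\big).$$

Hence $\|x(t)\|/t\to1$. On the other hand, for $x^*\in S(f,C)$, (6) gives $\langle u^k+w,x(t)-x^*\rangle\le0$ on the $k$th side. So $\|x(t)-x^*\|$ grows at rate at most $\|w\|<1$. This contradiction shows that $\xi^k\to0$.

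Suppose now that $\|x^k-x^*\|\ge\varepsilon>0$ along a subsequence. Let $y^k=x^*+t_k(x^k-x^*)$, with $t_k\in(0,1]$, be at distance $\varepsilon$ from $x^*$. By **P2** and (6), $f(y,y^k)\le t_k\langle\xi^k,y-x^k\rangle\to0$ for every $y\in C$. A limit point of $\{y^k\}$ is then a second solution of (2). ■

## 4 Application: an agent who approaches behavioral traps without settling

In the model of Garcia Moreno et al. (2013), $f(x',x)$ is the advantage of changing from $x$ to $x'$, and a behavioral trap is a common solution of (1) and (2). Taking $y=x^{k-1}$ in (3) gives
$$f(x^k,x^{k-1})\ge\frac{\lambda_k}2q^2(x^{k-1},x^k),$$
so every change in a succession is worthwhile.

Suppose that the cost is smooth and strictly convex, that **P1**–**P4** hold and that the set of actions is compact. By Proposition 3.1 the changes become arbitrarily small and the agent approaches the set of traps. If there is a single trap, a habit forms.

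With at least four decision variables and a cost that is not Euclidean, Theorem 3.1 provides an advantage function and a starting point for which no habit forms. The succession is uniquely determined, and it accumulates on a nontrivial continuum of traps. An arbitrarily small asymmetry of the cost is enough. For the costs of Theorem 3.2 with $w\ne0$ and $n\ge4$, both behaviors occur: convergence is guaranteed when the trap is unique, and it can fail when it is not.

## 5 Conclusions

We have determined, in dimension at least four, which costs make every succession of aspiration points converge on compact monotone problems. The classification covers all norms, all smooth and strictly convex gauges, and the weighted $\ell_1$ gauges. Among these, convergence along subsequences can be improved to convergence only for Euclidean norms.

Theorem 3.1 makes no claim for $n\le3$, for the remaining asymmetric gauges, or for costs that depend on the position. The bifunctions in our examples are upper semicontinuous in the first variable, and we have not shown that they can be chosen continuous.

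## A Averaging for an arbitrary norm

Let $p$ be a norm on $\mathbf R^4$ and put $h(\theta,\beta)=p^*(u_\theta,\beta)$. Integrals without limits are over $[0,2\pi]$. A periodic function is called even or odd according to its behavior under $\theta\mapsto\theta+\pi$.

**Lemma A.1.** *For almost every $E$ there are coordinates with $E=\{\beta=0\}$ in which $v^0$ exists almost everywhere, and a bounded bilinear form $B$ on the continuous periodic $\mathbf R^2$-valued functions, with the following property. Let $\beta,\varphi$ be such functions, and let $\beta_\mu$ and $g_\mu$ be measurable, with $\beta_\mu\to\beta$ uniformly as $\mu\downarrow0$ and $g_\mu(\theta)\in\partial_\beta h(\theta,\mu\beta_\mu(\theta))$. Then*

$$\frac1\mu\int\langle g_\mu-v_2^0,\varphi\rangle\,d\theta\to B(\beta,\varphi). \tag{16}$$

*Moreover, $B(\beta,\varphi)=0$ if $\beta$ is odd and $\varphi$ is even.*

*Proof.* Almost every $E$ is the graph of a $2\times2$ matrix $P$. For each arc $I$ with endpoints in $\pi\mathbf Q$, the function $P\mapsto\int_Ip^*(u_\theta,Pu_\theta)\,d\theta$ is convex. By the theorem of Alexandrov (1939), at almost every $P$ all these functions have second order Taylor expansions. By homogeneity and Fubini's theorem, for almost every $P$ the function $p^*$ is differentiable at $(u_\theta,Pu_\theta)$ for almost every $\theta$. Fix a matrix with both properties, and shear the coordinates so that $P=0$.

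On bounded measurable functions, with the uniform norm, consider

$$Q_\mu(\beta)=\frac1{\mu^2}\int\Big[h(\theta,\mu\beta(\theta))-h_0(\theta)-\mu\langle v_2^0(\theta),\beta(\theta)\rangle\Big]d\theta,\qquad0<\mu\le1 .$$

The integrand is nonnegative and convex in $\beta$. Let $\mathcal S$ be the space of functions of the form $P_Iu_\theta$ on each arc $I$ of a finite partition with endpoints in $\pi\mathbf Q$. On $\mathcal S$ the functionals $Q_\mu$ converge to a quadratic form $Q$.

If $\|\beta\|_\infty\le s$, then $\beta(\theta)$ lies in the convex hull of $\pm2su_\theta$ and $\pm2su_\theta^\perp$. So $Q_\mu(\beta)$ is at most the sum of the values of $Q_\mu$ at four fixed elements of $\mathcal S$. The $Q_\mu$ are therefore uniformly bounded on balls and, being convex, uniformly Lipschitz on balls.

The closure of $\mathcal S$ contains the continuous periodic functions. Hence $Q$ extends to a continuous quadratic form $\frac12B(\beta,\beta)$ on them, with $B$ symmetric, and $Q_\mu(\beta_\mu)\to Q(\beta)$.

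The subgradient inequality gives, for every real $t$,
$$\frac t\mu\int\langle g_\mu-v_2^0,\varphi\rangle\le Q_\mu(\beta_\mu+t\varphi)-Q_\mu(\beta_\mu).$$
Letting $\mu\to0$, and then $t\to0$ from both sides, yields (16). Finally, $Q_\mu$ is invariant under $\beta\mapsto-\beta(\cdot+\pi)$, which gives the last assertion. ■

*Proof of Lemma 3.2.* We use the coordinates of Lemma A.1.

*One turn.* Along a solution of (7), (11), write
$$\Xi=(\alpha,\mu W_2),\qquad\alpha=\rho u_\theta,\qquad R=p^*(\Xi),\qquad\dot x=Rv,\quad v\in\partial p^*(\Xi).$$
Almost everywhere, $\dot R=\langle\dot\Xi,v\rangle$ and $\rho^2\dot\theta=\det(\alpha,\dot\alpha)$. On bounded sets where $R$ is bounded away from zero, $\dot\theta$ is bounded below by a positive constant for small $\mu$. So a turn takes bounded time, and we may use $\theta$ as the variable:

$$x'=mv,\qquad R'=\mu m\langle DWv,v\rangle,\qquad\rho=\frac{R}{h(\theta,\mu W_2/\rho)},$$

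$$m=\frac{\rho^2}{\langle\alpha,v_1\rangle+\mu\det(\alpha,DW_1v)},\qquad\langle\alpha,v_1\rangle=R-\mu\langle W_2,v_2\rangle .$$

Consider a turn $0\le\theta\le2\pi$, and let $r$ and $w$ be the initial values of $R$ and $y-R\gamma_2(0)$. Let $\mu\to0$ along any sequence of solutions for which $(r,w)$ converges in $(0,\infty)\times\mathbf R^2$. Then $R=r+O(\mu)$, $v\to v^0$ almost everywhere, and $x\to X=r\gamma+(0,w)$ uniformly. By dominated convergence,

$$\frac{R-r}{\mu}\to R_1(\theta)=\int_0^\theta\langle DW(X)v^0,X'\rangle,\qquad R_1(2\pi)=F(r,w).$$

The formulas for $\rho$ and $m$ then give, boundedly and almost everywhere,

$$\frac1\mu\Big(m-\frac r{h_0^2}\Big)\to\frac{R_1-H}{h_0^2},\qquad H=\langle W_2(X),v_2^0\rangle+\frac r{h_0}\det\big(u_\theta,DW_1(X)v^0\big).$$

Since $\int v_2^0/h_0^2=0$, the increment of $y$ equals

$$\int(v_2-v_2^0)\frac r{h_0^2}+\int v_2\Big(m-\frac r{h_0^2}\Big).$$

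Apply (16) to the first integral, with $\beta_\mu=W_2/\rho$. In the limit of the second, integrate the term containing $R_1$ by parts. We find that $(r,w)$ changes in one turn by $\mu(F,G)+o(\mu)$, where for all $\zeta\in\mathbf R^2$,

$$\langle G,\zeta\rangle=B\Big(h_0W_2(X),\frac{\zeta}{h_0^2}\Big)-\int\Big(R_1'\langle\gamma_2,\zeta\rangle+H\langle\gamma_2',\zeta\rangle\Big)d\theta . \tag{17}$$

The maps $F$ and $G$ are locally Lipschitz and depend on $W$ as stated. Since the sequence was arbitrary, the error $o(\mu)$ is uniform over all solutions with $(r,w)$ in a compact set.

*Parts 1 and 2.* A solution starting at $\gamma(0)$ has $(r,w)=(1,0)+o(1)$ the first time that $\theta\in2\pi\mathbf Z$. Part 1 now follows from the one-turn estimate and the discrete Gronwall inequality. If $W$ is odd and $w=0$, then $W_2(X)$, $\gamma_2$ and $\gamma_2'$ are odd, while $h_0$, $R_1'$ and $H$ are even. So (17) vanishes, which is part 2.

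*Part 3.* For $W=(0,\eta)$, formula (17) is linear in $\eta$ and independent of $(r,w)$. This defines $M$. Let $K_\mu=\{\alpha:(\alpha,\mu\eta)\in K\}$, with area $|K_\mu|$ and radial function $\rho(\theta,\mu)$, which is Lipschitz for small $|\mu|$.

Take a turn with $R=1$. Wherever $\partial_\mu\rho$ exists, the fact that $v$ is normal to $K$ gives $\partial_\mu\rho\,\langle u_\theta,v_1\rangle+\langle\eta,v_2\rangle=0$. That is, $\rho\,\partial_\mu\rho=-m\langle\eta,v_2\rangle$. So for almost every small $\mu>0$, the derivative of $|K_\mu|=\frac12\int\rho^2$ is minus the increment of $\langle\eta,y\rangle$ in one turn. Therefore

$$|K_0|-|K_\mu|=\tfrac12\mu^2\langle M\eta,\eta\rangle+o(\mu^2). \tag{18}$$

Let $s_\mu$ be the support function of $K_\mu$. On the unit circle, $|K_\mu|=\frac12\int(s_\mu^2-s_\mu'^2)$. Since $K_{-\mu}=-K_\mu$, the even part of $s_\mu$ is the support function of $\frac12(K_\mu+K_{-\mu})\subset K_0$, and the odd part is $d_\mu=\frac12(s_\mu-s_{-\mu})$. Let $\tilde d_\mu$ be $d_\mu$ with its first Fourier harmonic removed. It has only frequencies at least $3$, so

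$$|K_0|-|K_\mu|\ge\frac12\int(d_\mu'^2-d_\mu^2)\ge\frac49\int\tilde d_\mu'^2 .$$

With (18), this shows that $\langle M\eta,\eta\rangle\ge0$.

If equality holds, then $\tilde d_\mu/\mu\to0$ uniformly. The quotients $d_\mu/\mu$ are bounded because $s_\mu$ is concave in $\mu$. So along a subsequence they converge to a linear function $\ell$. By duality,
$$s_\mu(z)=\min_y\{p(z,y)-\mu\langle\eta,y\rangle\}.$$
For $z=v_1^0(\theta)$ and $\mu=0$, every minimizer satisfies $(z,y)\in\partial p^*(u_\theta,0)=\{v^0(\theta)\}$. Hence $s_\mu(z)$ has derivative $-\langle\eta,v_2^0(\theta)\rangle$ at $\mu=0$. It follows that $\langle\eta,v_2^0\rangle=-\ell(v_1^0)$ almost everywhere, and so $\langle\eta,\gamma_2\rangle=-\ell(\gamma_1)$. ■

## References

[1] Alexandrov, A. D., 1939. Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. Leningrad State University Annals, Mathematical Series 6, 3–35.

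[2] Aubin, J.-P., Cellina, A., 1984. Differential Inclusions. Springer, Berlin.

[3] Blum, E., Oettli, W., 1994. From optimization and variational inequalities to equilibrium problems. The Mathematics Student 63, 123–145.

[4] Bogoliubov, N. N., Mitropolsky, Y. A., 1961. Asymptotic Methods in the Theory of Non-Linear Oscillations. Gordon and Breach, New York.

[5] Bolte, J., Pauwels, E., 2022. Curiosities and counterexamples in smooth convex optimization. Mathematical Programming 195, 553–603.

[6] Brézis, H., 1973. Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam.

[7] Connelly, R., 1982. Rigidity and energy. Inventiones Mathematicae 66, 11–33.

[8] Garcia Moreno, F., Oliveira, P. R., Soubeyran, A., 2013. Dual equilibrium problems: how a succession of aspiration points converges to an equilibrium. Preprint.

[9] Kakutani, S., 1939. Some characterizations of Euclidean space. Japanese Journal of Mathematics 16, 93–97.

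[10] Konnov, I., 2006. Partial proximal point method for nonmonotone equilibrium problems. Optimization Methods & Software 21, 373–384.

[11] Laude, E., Patrinos, P., 2023. Anisotropic proximal point algorithm. arXiv:2312.09834.

[12] Luque, J., 1984. Nonlinear proximal point algorithms. Ph.D. thesis, Massachusetts Institute of Technology.

[13] Makai, E., Martini, H., Ódor, T., 2000. Maximal sections and centrally symmetric bodies. Mathematika 47, 19–30.

[14] Martinet, B., 1970. Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle 4, 154–158.

[15] Moudafi, A., 1999. Proximal point algorithm extended to equilibrium problems. Journal of Natural Geometry 15, 91–100.

[16] Pazy, A., 1971. Asymptotic behavior of contractions in Hilbert space. Israel Journal of Mathematics 9, 235–240.

[17] Rockafellar, R. T., 1976. Monotone operators and the proximal point algorithm. SIAM Journal on Control and Optimization 14, 877–898.

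[18] Sallee, G. T., 1973. Stretching chords of space curves. Geometriae Dedicata 2, 311–315.

[19] Takahashi, W., 2008. Proximal point algorithms and four resolvents of nonlinear operators of monotone type in Banach spaces. Taiwanese Journal of Mathematics 12, 1883–1910.
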